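# Generic Sequential Transversality of Uniformly Smooth Systems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential transversality, introduced by Cuong and Kruger, rules out generalized separation along sequences that need not converge. We prove a transversality theorem of Thom type for this property. Let $X$ be an infinite-dimensional Hilbert space and $F:X\to\mathbb R^m$ a Lipschitz mapping with uniformly continuous derivative. Then a perturbation that is arbitrarily small in the uniform $C^1$ norm removes all stationary (Palais–Smale) sequences at a prescribed level. No compactness, Fredholm or definability assumption is needed. Within this class of mappings, an open dense set of finite constraint systems defines sets that are transversal at every sequence. The stationary levels of a Baire generic mapping in the class form a nowhere dense set, which has Lebesgue measure zero when $m=1$. Examples show that uniform continuity of the derivative cannot be dropped, and that the perturbation cannot in general be made small in the $C^{1,1}$ norm.

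**AMS classification:** 49J52; 49J53; 46T20; 58K05; 90C30

## 1. Introduction

Transversality of a collection of sets is the qualification condition that excludes the conclusion of the extremal principle [19]. Cuong and Kruger [7] have transferred both notions from points to sequences in order to treat problems whose infimum is not attained; see also [8]. This paper asks whether the resulting qualification condition is typical.

Throughout, $X$ is an infinite-dimensional real Hilbert space, not necessarily separable, identified with its dual. The open unit ball is $\mathbb B$, and $N^F_\Omega(x)$ is the Fréchet normal cone.

**Definition 1.1** (Sequential transversality [7, Definition 3.9]). Nonempty sets $\Omega_1,\dots,\Omega_n$ are *transversal at a sequence* $\{x^k\}\subset X$ if there are $\alpha,\varepsilon>0$ such that
$$\bigcap_{i=1}^n(\Omega_i-x_i-a_i)\cap\rho\mathbb B\ne\emptyset$$
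whenever $0<\rho<\varepsilon$, $k>\varepsilon^{-1}$, $x_i\in\Omega_i\cap B_\varepsilon(x^k)$ and $\|a_i\|<\alpha\rho$.

**Theorem 1.2** (Dual characterization [7, Corollary 3.10]). *Closed sets $\Omega_1,\dots,\Omega_n$ are transversal at $\{x^k\}$ if and only if there is an $\varepsilon>0$ such that $\|\sum_ix_i^*\|\ge\varepsilon\sum_i\|x_i^*\|$ for all $k>\varepsilon^{-1}$, $x_i\in\Omega_i\cap B_\varepsilon(x^k)$ and $x_i^*\in N^F_{\Omega_i}(x_i)$.*

For smooth finite-dimensional data, transversality at all common points is typical by the theorems of Sard and Thom [25]. For semialgebraic sets, almost every translation achieves it [10]. Translations do not suffice for sequences.

**Example 1.3.** Let $f(x):=\sin\ln(1+\|x\|^2)$ and $0<|\mu|<1$. The sets $\operatorname{epi}f$ and $X\times(-\infty,\mu]$ are transversal at each common point. However, $f(x^k)=\mu$ and $\nabla f(x^k)\to0$ along an unbounded sequence. By Theorem 1.2, the sets are not transversal at $\{(x^k,\mu)\}$, and the same holds after any small translations.

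We therefore allow nonlinear perturbations. Let $\mathcal F_m$ be the set of Lipschitz $C^1$ mappings $F:X\to\mathbb R^m$ with uniformly continuous derivative. Put
$$\|G\|_1:=\sup\|G\|+\sup\|DG\|.$$
The metric $\min\{1,\|F-G\|_1\}$ makes $\mathcal F_m$ complete. For a linear operator $A:X\to\mathbb R^m$, let $\nu(A):=\min_{\|\omega\|=1}\|A^*\omega\|$; cf. Rabier [21].

**Definition 1.4** (Stationary levels and regularity).

(i) A point $y\in\mathbb R^m$ is a *stationary level* of $F$ if $F(x^k)\to y$ and $\nu(DF(x^k))\to0$ for some sequence $\{x^k\}$. The closed set of all stationary levels is denoted by $K(F)$.

(ii) $F$ is *$\alpha$-regular* on a set if $\|F(x)\|+\nu(DF(x))\ge\alpha$ at all its points. It is *regular* if it is $\alpha$-regular on $X$ for some $\alpha>0$, i.e., if $0\notin K(F)$.

For $f\in\mathcal F_1$, the set $K(f)$ consists of the levels of Palais–Smale sequences. These are exactly the levels at which the unconstrained minimization problem has an approximately inf-stationary sequence in the sense of [7, Definition 4.5].

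Sard theorems for sequences are known for semialgebraic and definable mappings in finite dimensions, with $\nu$ multiplied by a weight growing at infinity [16, 14]. Donaldson [9] obtained uniform transversality estimates by perturbing in stages according to a colouring of a cover by small balls. The number of colours grows with the dimension.

In infinite dimensions, Smale's theorem [23] requires the Fredholm property, and Sard's theorem fails for smooth functions on $\ell_2$ [15]. The known substitutes are approximation theorems, starting with [11]. The strongest ones produce uniform approximations without critical *points* [2, 3, 13, 26]. They give no positive lower bound for $\nu(DF)$ near a level, so they do not exclude stationary *sequences*. To our knowledge, no genericity theorem for stationary sequences was available in this generality.

Write $\mathcal C(L)$ for the class of $C^1$ mappings between Hilbert spaces whose derivative is bounded by $L$ and is $L$-Lipschitz.

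**Theorem 1.5** (Sequential transversality theorem). *Let $m\in\mathbb N$.*

*(i) For any $L,\varepsilon>0$, there are $\alpha,L'>0$, depending only on $m,L,\varepsilon$, with the following property. For every $F:X\to\mathbb R^m$ in $\mathcal C(L)$, there is an $\widetilde F\in\mathcal C(L')$ that is $\alpha$-regular on $X$ and satisfies $\|\widetilde F-F\|_1\le\varepsilon$.*

*(ii) The regular mappings form an open dense subset of $\mathcal F_m$.*

Any other level can replace $0$. One cannot remove all levels at once, since $\inf f\in K(f)$ whenever $f\in\mathcal F_1$ is bounded below [12].

In Section 2, we split a Hilbert sphere off $X$ with uniform bounds. We also show how to select, with bounded overlap, blocks of coordinates on which a given derivative is small. Section 3 proves the theorem for mappings that do not depend on the spherical variable. The main device there sends the almost critical points to infinity along a graph of bounded curvature. Section 4 reduces the general case to this one. Section 5 derives generic transversality of sets, a multiplier rule for minimizing sequences, and a generic Sard theorem. Section 6 contains the counterexamples.

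### Preliminaries

The letter $C$ denotes absolute constants unless stated otherwise, and $t_+:=\max\{t,0\}$. A smooth mapping is of class $C_b^\infty$ if each derivative of positive order is bounded. Mappings defined on a unit sphere are extended radially to a neighbourhood of it. The infinite-dimensional Hilbert spaces constructed below all have the same Hilbert dimension as $X$, and we identify them isometrically when convenient.

We repeatedly use the following immediate fact:
$$F\text{ is }\alpha\text{-regular on a set and }\|G\|_1\le\alpha/2\ \Longrightarrow\ F+G\text{ is }(\alpha/2)\text{-regular on it.}\tag{1}$$

**Lemma 1.6** (Regularization [17]). *Let $f:X\to\mathbb R$ be $\lambda$-Lipschitz and $t>0$. The function*
$$f^t(x):=\sup_z\inf_y\{f(y)+\|y-z\|^2/(2t)-\|z-x\|^2/t\}$$
*is $\lambda$-Lipschitz, satisfies $|f^t-f|\le\lambda^2t$, and has a $(2/t)$-Lipschitz gradient. If $f\in\mathcal F_1$, then $\|f^t-f\|_1\to0$ as $t\downarrow0$.*

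For the last assertion, note that only points within $C\lambda t$ of $x$ contribute to $f^t(x)$. Hence an inequality $f(y+se)\le f(y)+as$ that is valid on a ball passes to $f^t$ on a slightly smaller ball.

Composing $f^t$ with a smooth step function gives, for $a<b$, a *cutoff* $\chi:X\to[0,1]$ equal to $1$ on $\{f\le a\}$ and to $0$ on $\{f\ge b\}$. Its gradient is bounded by $C\lambda/(b-a)$ and has Lipschitz constant at most $C\lambda^2/(b-a)^2$.

**Lemma 1.7** (Projections [6, 20]). *Let $Z$ be a closed subset of a Hilbert space, $R>0$, and*
$$\langle n,z'-z\rangle\le\frac{\|n\|\,\|z'-z\|^2}{2R}\quad\text{for all } z,z'\in Z,\ n\in N^F_Z(z).\tag{2}$$
*On $\{d_Z<R/2\}$, the metric projection $P_Z$ is single-valued and $2$-Lipschitz, and $\nabla d_Z^2(z)=2(z-P_Zz)$.*

**Lemma 1.8** (Lin–Sternfeld [18]). *If a convex subset $\Sigma$ of a normed space is not totally bounded, then there is a Lipschitz mapping $T:\Sigma\to\Sigma$ with $\inf_{p\in\Sigma}\|Tp-p\|>0$.*

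## 2. Splitting off a sphere

In this section, $E$ is a copy of $X$, $S$ is its unit sphere, and $v\in S$ is fixed. The bounds on derivatives are absolute. We write $(a\wedge b)z:=\langle b,z\rangle a-\langle a,z\rangle b$.

The first lemma uses the parallel transport mapping, studied for compact Lie groups by Terng and Thorbergsson [24].

**Lemma 2.1** (Uniform submersion). *There is a $C_b^\infty$ mapping $\theta:X\to S$ such that*
$$D\theta(x)D\theta(x)^*\omega=\omega-\langle\omega,\theta(x)\rangle\theta(x)\quad(x\in X,\ \omega\in E).\tag{3}$$

*Proof.* Let $\mathfrak s$ be the space of skew-adjoint Hilbert–Schmidt operators on $E$, with inner product $\frac12\operatorname{tr}A^*B$. Its norm dominates the operator norm. Identify $X$ with $L^2([0,1];\mathfrak s)$.

For $x\in X$, let $R_x$ solve $\dot R(t)=R(t)x(t)$, $R(0)=\mathrm{Id}$. Each $R_x(t)$ is orthogonal, so $(T_x\xi)(t):=R_x(t)\xi(t)R_x(t)^{-1}$ defines an orthogonal operator on $X$. Differentiation in $t$ shows that $R_{x+\xi}=R_{T_x\xi}R_x$. Set $\theta(x):=R_x(1)v$. Then
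$$\theta(x+\xi)=\theta(x)+\sum_{j\ge1}\int_{0<t_1<\dots<t_j<1}(T_x\xi)(t_1)\cdots(T_x\xi)(t_j)\,\theta(x)\,dt.$$
The $j$th term is a $j$-homogeneous polynomial in $\xi$ of norm at most $\|\xi\|^j/j!$. Hence $\theta\in C_b^\infty$, and $D\theta(x)\xi=(\int_0^1T_x\xi)\,\theta(x)$.

For $A\in\mathfrak s$, we have $\langle A\theta,\omega\rangle=\langle A,\omega\wedge\theta\rangle_{\mathfrak s}$. Thus $T_xD\theta(x)^*\omega$ is the constant function $\omega\wedge\theta(x)$, which gives (3). ∎

The sphere $S$ is Lipschitz contractible [4]. We need a contraction with bounded higher derivatives.

**Lemma 2.2** (Smooth contraction). *There is a $C_b^\infty$ mapping $H:[0,1]\times S\to S$ with $H(0,s)=s$, $H(1,s)=v$ and $H(t,v)=v$.*

*Proof.* Let $e_1,e_2,\dots$ be orthonormal in $E_0:=v^\perp$. In $\mathbb R\times E_0$, follow the half-line $(-\infty,0]\times\{0\}$ and then the polygonal line through $(0,0),(0,e_1),(0,e_2),\dots$. Only three different angles occur. Round the corners by small plane arcs, using congruent arcs for equal angles. This gives a unit speed $C_b^\infty$ curve $\Gamma:\mathbb R\to(-\infty,0]\times\overline{\mathbb B}$ such that, for some $c>0$,
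$$\Gamma(t)=(t,0)\ \ (t\le-1),\qquad\|\Gamma(t)-\Gamma(t')\|\ge c\min\{1,|t-t'|\}.$$

Solve $\dot O=(\ddot\Gamma\wedge\dot\Gamma)O$ with $O(-1)=\mathrm{Id}$. Then $O(t)$ is orthogonal and $O(t)(1,0)=\dot\Gamma(t)$. For small $r\in(0,\frac12)$, the mapping
$$(t,y)\mapsto\Gamma(t)+O(t)(0,y)\qquad(\|y\|<r)$$
is a diffeomorphism onto the open $r$-neighbourhood $\mathcal N$ of the curve, with $C_b^\infty$ inverse. Indeed, its derivative is uniformly close to $O(t)$, the lower distance bound gives injectivity, and every point of $\mathcal N$ has a nearest point on the curve. Let $\eta:\mathcal N\to E_0$ be the $y$-component of the inverse.

Let $\mathrm{st}:S\setminus\{v\}\to E_0$ be the stereographic projection, so $\mathrm{st}(-v)=0$. Choose a smooth function $\phi:S\to[0,1]$ of $\langle s,v\rangle$ that equals $1$ near $-v$ and vanishes outside $\{\|\mathrm{st}(s)\|<r/2\}$. Let $b_t(s)$ be the normalization of $s+t(1-\phi(s))(v-s)$. This is a $C_b^\infty$ homotopy, fixing $v$, from the identity to $b_1$.

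Define $B:=b_1\circ\mathrm{st}^{-1}\circ\eta$ on $\mathcal N$ and $B:=v$ elsewhere. Then $B\in C_b^\infty$, since $B=v$ at distance at least $r/2$ from the curve. Moreover,
$$B(-2,y)=b_1(\mathrm{st}^{-1}y),\qquad B(1,y)=v,\qquad B(t,y)=v\ \ (\|y\|\ge2).$$
So $(t,s)\mapsto B(3t-2,\mathrm{st}(s))$, extended by $v$ at $s=v$, deforms $b_1$ to the constant $v$. Concatenate the two homotopies smoothly. ∎

**Proposition 2.3** (Splitting). *There are $C_b^\infty$ mappings $\Pi_0:X\to X$ and $\Psi:X\times S\to X$ such that $\Pi_0\circ\Pi_0=\Pi_0$, $\|\Pi_0x-x\|\le C$, and*
$$\Psi(\Pi_0x,\theta(x))=x,\qquad\Pi_0\Psi(p,s)=p,\qquad\theta(\Psi(p,s))=s$$
*for all $x\in X$, $p\in\Pi_0(X)$ and $s\in S$.*

*Proof.* Let $\Phi_s^{a,b}$ be the flow from time $a$ to time $b$ of
$$\dot x=D\theta(x)^*\partial_tH(t,s).$$
The right-hand side is bounded together with all its derivatives. By Gronwall's inequality, the flow has bounded displacement and is $C_b^\infty$ in $(x,s)$.

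By (3), $z(t):=\theta(x(t))$ solves $\dot z=\partial_tH-\langle\partial_tH,z\rangle z$. So does $H(t,s)$. Hence $\Phi_s^{0,1}$ maps $\theta^{-1}(s)$ bijectively onto $\theta^{-1}(v)$. It is the identity when $s=v$. Set $\Pi_0x:=\Phi^{0,1}_{\theta(x)}(x)$ and $\Psi(p,s):=\Phi_s^{1,0}(p)$. ∎

We will apply this splitting in blocks of coordinates on which $DF$ is small. The next lemma selects the blocks. For a countable set $J$, let
$$\Delta(J):=\Big\{\beta\in\ell_1(J)\ \Big|\ \beta\ge0,\ \sum_j\beta_j\le1\Big\}.$$

**Lemma 2.4** (Selection of blocks). *For every $\kappa>0$, there are a countable set $J$, an $M\in\mathbb N$, and functions $a_j:\Delta(J)\to[0,1]$ $(j\in J)$ with a common Lipschitz constant, such that, for every $\beta\in\Delta(J)$,*
$$\#\{j\mid a_j(\beta)>0\}\le M,\qquad\max_ja_j(\beta)=1,\qquad\sum_{j:\,a_j(\beta)>0}\beta_j\le\kappa.$$

*Proof.* Call $\kappa$ *admissible* if the assertion holds with the last inequality replaced by $\sum_ja_j(\beta)\beta_j\le\kappa$. Replacing $a_j$ by $(2a_j-1)_+$ then proves the lemma for $2\kappa$. So it suffices to find arbitrarily small admissible numbers.

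*Some $\kappa<1$ is admissible.* Let $\Sigma$ be the set $\Delta(\mathbb N)$ with the supremum norm. It has diameter $1$ and is not totally bounded. Take $T$ from Lemma 1.8, with $\|Tp-p\|_\infty\ge c>0$. Put $\delta:=c/4$ and $J:=\Sigma\cap(\delta\mathbb Z)^{\mathbb N}$. The sets
$$\Sigma_z:=\{p\in\Sigma\mid z_i\le p_i<z_i+\delta\text{ for all }i\}\qquad(z\in J)$$
partition $\Sigma$. Let $b_z(p):=(1-2d(p,\Sigma_z)/\delta)_+$, so that $\max_zb_z=1$.

If $b_z(p)>0$, then $\|p-z\|_\infty\le2\delta$, and $z_i\ne0$ implies $p_i>\delta/2$. There are at most $2/\delta$ such indices $i$. Hence at most $5^{2/\delta}$ of the numbers $b_z(p)$ are positive.

For $\beta\in\Delta(J)$, set $\bar z:=\sum_z\beta_zz\in\Sigma$ and $a_z(\beta):=b_z(T\bar z)$. If $t$ is the sum of $\beta_z$ over those $z$ with $a_z(\beta)>0$, then
$$c\le\|\bar z-T\bar z\|_\infty\le2\delta t+(1-t).$$
Thus $t\le1-c/2$.

*Products of admissible numbers are admissible.* Let $(J,a)$ correspond to $\kappa$ and $(J',a')$ to $\kappa'$. For $\beta\in\Delta(J\times J')$, put
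$$\bar\beta_j:=\sum_{j'}\beta_{jj'},\qquad\beta'_{j'}:=\kappa^{-1}\sum_ja_j(\bar\beta)\beta_{jj'}.$$
Then $\bar\beta\in\Delta(J)$ and $\beta'\in\Delta(J')$, and both are Lipschitz in $\beta$. The functions $a_j(\bar\beta)a'_{j'}(\beta')$ have bounded multiplicity and maximum $1$, and
$$\sum_{j,j'}a_j(\bar\beta)a'_{j'}(\beta')\beta_{jj'}=\kappa\sum_{j'}a'_{j'}(\beta')\beta'_{j'}\le\kappa\kappa'.\qquad∎$$

## 3. Regularity in the presence of a spherical variable

In this section, we write $E=\mathbb R^m\times Y$.

The next lemma realizes an arbitrarily irregular open set as a closed graph of bounded curvature. Sending an unwanted set to infinity inside a bounded region goes back to Bessaga [5]. The formula combines Schoenberg's Gaussian embedding [22] with a sum over dyadic scales as in Assouad [1].

**Lemma 3.1** (Graph of bounded curvature). *There is an absolute $r\in(0,\frac12)$ with the following property. Let $h:X\to[0,1]$ belong to $\mathcal C(1)$, let $U:=\{h>0\}$, and let $Q\subset X$ be closed. Suppose that, for all $q\in Q\cap U$ and $q'\in Q$ with $\|q'-q\|\le1$, some $C^1$ curve in $Q$ starting at $q$ has initial velocity $\xi$ satisfying*
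$$\|\xi-(q'-q)\|\le\|q'-q\|^2.\tag{4}$$
*Then there is a mapping $\zeta:U\to Y$, with $\|\zeta\|\le2$ and $\zeta=0$ on $\{h=1\}$, such that*
$$Z:=\{(q,\zeta(q))\mid q\in Q\cap U\}$$
*is closed and satisfies (2) with $R=4r$.*

*Proof.* The smooth mapping $\sigma(x):=e^{-\|x\|^2/2}\bigoplus_{j\ge0}x^{\otimes j}/\sqrt{j!}$ satisfies
$$\langle\sigma(x),\sigma(x')\rangle=e^{-\|x-x'\|^2/2}.$$
This kernel is translation invariant, so the derivatives of $\sigma$ have constant norms. Choose a smooth $\phi:\mathbb R\to[0,1]$ supported in $(\frac12,4)$ and equal to $1$ on $[1,2]$. Define, with values in an $\ell_2$-sum,
$$\zeta(q):=\big(\phi(2^ih(q))\,\sigma(2^iq)\big)_{i\ge2}.$$
At most three components are nonzero at each point, and all vanish where $h=1$.

On the closed ball with centre $q\in U$ and radius $h(q)/2$, only components with $2^i<8/h(q)$ occur. On this ball, therefore,
$$\|D\zeta\|\le C/h(q),\qquad\operatorname{Lip}D\zeta\le C/h(q)^2.\tag{5}$$

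For $z=(q,\zeta(q))$ and $z'=(q',\zeta(q'))$, we claim that
$$\|z'-z\|\ge\tfrac12\min\{1,\|q'-q\|/h(q)\}.\tag{6}$$
This is clear if $h(q)>\frac12$. Otherwise choose $i\ge2$ with $2^ih(q)\in[1,2]$. The $i$th component of $\zeta(q)$ is $\sigma(2^iq)$, and that of $\zeta(q')$ is a multiple of $\sigma(2^iq')$. Their distance is at least
$$\big(1-e^{-4^i\|q'-q\|^2}\big)^{1/2}\ge\tfrac12\min\{1,2^i\|q'-q\|\},$$
which proves (6).

Suppose $z,z'\in Z$ and $\|z'-z\|\le\frac14$. By (6),
$$\|q'-q\|\le2h(q)\|z'-z\|\le h(q)/2.$$
In particular, $h(q')\ge h(q)/2$. So $h$ stays away from zero along each Cauchy sequence in $Z$, and $Z$ is closed.

Take $\xi$ as in (4). Then $(\xi,D\zeta(q)\xi)$ is the initial velocity of a curve in $Z$. By (4) and (5), it differs from $z'-z$ by at most
$$C\|q'-q\|^2/h(q)^2\le4C\|z'-z\|^2.$$
Its inner product with any $n\in N_Z^F(z)$ is nonpositive. This proves (2), with an absolute $R$, when $\|z'-z\|\le\frac14$. For the other pairs, (2) is trivial if $R\le\frac18$. ∎

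A *retraction* is a mapping $\Pi:X\to X$ with $\Pi\circ\Pi=\Pi$.

**Lemma 3.2** (The scalar case). *Let $L\ge1$ and $\varepsilon>0$. Let a retraction $\Pi$ and a function $\rho=\rho\circ\Pi:X\to\mathbb R$ belong to $\mathcal C(L)$. Then there is a function $g:X\times Y\to\mathbb R$ in $\mathcal C(L')$ such that:*

*(i) $\|g\|_1\le\varepsilon$, $g(x,y)=g(\Pi x,y)$, and $g(x,y)=0$ whenever $|\rho(x)|\ge\varepsilon$;*

*(ii) $u(x,y):=\rho(x)+\|y\|^2+g(x,y)$ is $\alpha$-regular on $\Pi(X)\times Y$.*

*The numbers $\alpha,L'>0$ depend only on $L$ and $\varepsilon$.*

*Proof.* *Rescaling.* Let $\lambda>0$ be small, depending only on $L$. For $0<\eta\le L^{-1/2}$, put $\mu:=\lambda\eta/\sqrt L$. Replace $\Pi$ by $\Pi(\mu\,\cdot)/\mu$ and $\rho$ by $\rho(\mu\,\cdot)/\eta^2$. Then
$$\|D\Pi\|\le L,\qquad\operatorname{Lip}D\Pi\le\lambda,\qquad\operatorname{Lip}\nabla\rho\le\lambda^2.$$
Under these assumptions alone, we construct a $g$ with $g(x,y)=g(\Pi x,y)$ that vanishes where $|\rho|\ge16$ and satisfies (ii). Its $C^{1,1}$ bounds and the number $\alpha$ will depend only on $L$. For sufficiently small $\eta$, the function $\eta^2g(x/\mu,y/\eta)$ then solves the original problem.

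*Construction.* Put $P:=\Pi(X)$ and $Q:=\{q\in P\mid\rho(q)\le0\}$. Taylor's formula gives
$$\|D\Pi(p)(q-p)-(q-p)\|\le\tfrac\lambda2\|q-p\|^2\quad(p,q\in P).\tag{7}$$
It also shows that
$$b(x):=\max\{|\rho(x)|^{1/2},\ \|\nabla\rho(x)\|/\lambda\}$$
is $\lambda$-Lipschitz. Choose cutoffs $h$ and $\chi$ with
$$h=0\text{ on }\{b\le1\},\quad h=1\text{ on }\{b\ge2\},\quad\chi=1\text{ on }\{b\le3\},\quad\chi=0\text{ on }\{b\ge4\}.$$
For small $\lambda$, both belong to $\mathcal C(1)$, and $\|\nabla\chi\|\le C\lambda$.

We check (4). Let $q\in Q$ with $h(q)>0$, let $q'\in Q$, and let $d:=\|q'-q\|\in(0,1]$.

- If $\rho(q)<0$, put $e:=q'-q$.
- If $\rho(q)=0$, then $\|\nabla\rho(q)\|>\lambda$ and $\langle\nabla\rho(q),q'-q\rangle\le\lambda^2d^2/2$. Put $e:=q'-q-\lambda d^2\nabla\rho(q)/\|\nabla\rho(q)\|$, so that $\langle\nabla\rho(q),e\rangle<0$.

In both cases, $\Pi(q+te)\in Q$ for small $t\ge0$. By (7), the initial velocity of this curve differs from $q'-q$ by at most $(\frac12+L)\lambda d^2\le d^2$.

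Let $Z$ be given by Lemma 3.1. Fix a smooth $\psi:\mathbb R\to[-1,1]$ equal to $-1$ on $(-\infty,r^2/4]$ and to $1$ on $[r^2,\infty)$, with $\psi'>0$ in between. Let $c_0>0$ be the minimum of $\psi'$ on $\{|\psi|\le\frac12\}$. By Lemma 1.7, $w:=\psi(d_Z^2)$ belongs to $\mathcal C(C)$; if $Z=\emptyset$, put $w:=1$. Define
$$g(x,y):=A\,\chi(\Pi x)^2\,w(\Pi x,y),\qquad A:=\max\{38,\ 16/(c_0r)\}.$$
It remains to prove (ii). Suppose that, at some $(p,y)\in P\times Y$,
$$|u|+\|\nabla u\|<\lambda/L.\tag{8}$$

*Case 1: $b(p)\le3$.* Here $\chi(p)=1$, $\nabla\chi(p)=0$ and $|\rho(p)|\le9$. From $|u|\le1$ we get $w<\frac12$. Hence $d_Z(p,y)<r$ and $\|y\|\le3$. It follows that $A|w|\le19$, so $|w|\le\frac12$.

Let $n:=(p,y)-P_Z(p,y)$. Then $r/2<\|n\|<r$. By (7), the derivative of $w(\Pi\,\cdot,\cdot)$ in the direction $n$ is at least
$$2c_0\big(\|n\|^2-\tfrac\lambda2\|n\|^3\big)\ge c_0\|n\|^2.$$
Therefore $\|\nabla u\|\ge Ac_0r/2-3\lambda-6\ge1$, contradicting (8).

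*Case 2: $b(p)\ge4$.* Here $g$ and $\nabla g$ vanish. By (8), $\|y\|<\lambda$ and $|\rho(p)|<2\lambda$. Thus $\|\nabla\rho(p)\|=\lambda b(p)\ge4\lambda$, again contradicting (8).

*Case 3: $3<b(p)<4$.* On the unit ball around $p$, we have $h=1$ and $\zeta=0$. Consequently, $w(p,y)=\psi(d_Q(p)^2+\|y\|^2)$, and
$$\nabla_yu=(2+t)y,\qquad\nabla_xu=\nabla\rho(p)+tD\Pi(p)^*(p-q)+e_0.$$
Here $t:=2A\chi^2\psi'\ge0$ and $e_0:=2A\chi w\,D\Pi(p)^*\nabla\chi(p)$. When $t>0$, $q$ is the nearest point of $Q$ to $p$, and $\|p-q\|<r$. When $t=0$, we put $q:=p$.

By (8), $\|y\|<\lambda$ and $|\rho+A\chi^2w|\le2\lambda$. We estimate the two terms separately.

- If $\rho(p)\le0$, then $w=-1$, and the terms have the same sign.
- If $\rho(p)>0$ and $w\ge0$, they also have the same sign.
- If $\rho(p)>0$ and $w<0$, then $d_Q(p)<1$, so $\rho(p)\le4\lambda+\lambda^2/2$.

In all cases, $|\rho(p)|\le5\lambda$ and $A\chi^2|w|\le7\lambda$. Since $b(p)>3$ and $A\chi|w|\le\sqrt{A\cdot A\chi^2|w|}$, we obtain
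$$\|\nabla\rho(p)\|>3\lambda,\qquad\|e_0\|\le CL\lambda^{3/2}.$$
If $q=p$, this contradicts (8) for small $\lambda$.

Otherwise, $d:=\|p-q\|=d_Q(p)>0$ and $\rho(p)>0$. At the point
$$x:=p-2\rho(p)\nabla\rho(p)/\|\nabla\rho(p)\|^2,$$
Taylor's formula gives $\rho(x)\le-\rho(p)+2\rho(p)^2/9\le0$. Hence $\Pi x\in Q$, and $d\le L\|x-p\|\le2L\rho(p)/(3\lambda)$. For $e:=(p-q)/d$, we get
$$\langle\nabla\rho(p),e\rangle\ge\frac{\rho(p)-\rho(q)}d-\frac{\lambda^2d}2\ge\frac{3\lambda}{2L}-\frac{\lambda^2}2.$$
By (7), $\langle D\Pi(p)^*(p-q),e\rangle\ge0$. Thus, for small $\lambda$,
$$\langle\nabla_xu,e\rangle\ge\frac{3\lambda}{2L}-\frac{\lambda^2}2-CL\lambda^{3/2}\ge\frac\lambda L.$$
This contradicts (8) and proves (ii) with $\alpha=\lambda/L$. ∎

**Definition 3.3** (Splitting pair). A retraction $\Pi$ and a mapping $\vartheta:X\to S$, both in $\mathcal C(L)$, form an *$L$-splitting pair* if the following holds. For all $x,\xi\in X$ and $\tau\in E$ with $\tau\perp\vartheta(x)$, there is a $\xi'\in X$ such that
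$$D\Pi(x)\xi'=D\Pi(\Pi x)\xi,\qquad D\vartheta(x)\xi'=\tau,\qquad\|\xi'\|\le L(\|\xi\|+\|\tau\|).$$

**Proposition 3.4** (Mappings independent of the sphere). *Let $(\Pi,\vartheta)$ be an $L$-splitting pair, let $F=F\circ\Pi:X\to\mathbb R^m$ belong to $\mathcal C(L)$, and let $\varepsilon>0$. There is a $G\in\mathcal C(L')$ with $\|G\|_1\le\varepsilon$ such that $G(x)$ depends only on $(\Pi x,\vartheta(x))$, and $F+G$ is $\alpha$-regular on $X$. The numbers $\alpha,L'>0$ depend only on $L$ and $\varepsilon$.*

*Proof.* All constants in this proof depend only on $L$ and $\varepsilon$. Put $\delta:=\varepsilon/(2+2L)$ and
$$\rho:=\varphi(\|F\|^2/\delta^2-1),$$
where $\varphi$ is smooth and nondecreasing, $\varphi(t)=t$ for $t\le1$, and $\varphi$ is constant on $[2,\infty)$. Apply Lemma 3.2 with a tolerance $\varepsilon_1\le\frac14$. We obtain a function $g$ for which $u=\rho+\|y\|^2+g$ is $\alpha_1$-regular on $\Pi(X)\times Y$. Define
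$$\widehat F(x,y):=\delta^{-1}\Big(1+\frac{g(x,y)}{1+\rho(x)}\Big)^{1/2}F(x),$$
with the square root taken to be $1$ where $|\rho|\ge\frac12$. Then $\|\widehat F\|^2=\|F\|^2/\delta^2+g$.

Write $\vartheta=(\vartheta',\vartheta'')\in\mathbb R^m\times Y$, and define $G$ by
$$(F+G)(x):=\delta\big(\widehat F(\Pi x,\vartheta''(x))-\vartheta'(x)\big).$$
Since $\|F\|\le2\delta$ wherever $g\neq0$, we have $\|\delta\widehat F-F\|_1=O(\varepsilon_1)$. Also, $\|\delta\vartheta'\|_1\le\varepsilon/2$. So $\|G\|_1\le\varepsilon$ for small $\varepsilon_1$, and $G\in\mathcal C(L')$.

Let $x\in X$, $p:=\Pi x$ and $(s,y):=\vartheta(x)$. Suppose $\|\widehat F(p,y)-s\|\le\alpha_2\le\frac14$. Then $\|F(p)\|^2/\delta^2<2$, so near $(p,y)$ we have
$$u=\|\widehat F\|^2+\|y\|^2-1.$$
As $\|s\|^2+\|y\|^2=1$, this gives $|u(p,y)|\le3\alpha_2$. The linear functional
$$\Lambda(\xi,\eta):=\langle s,D\widehat F(p,y)(\xi,\eta)\rangle+\langle y,\eta\rangle$$
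differs from $\frac12Du(p,y)$ by $O(\alpha_2)$. Fix $\alpha_2$ so small that $\|\Lambda\|\ge\alpha_1/4$.

Given $z\in\mathbb R^m$, choose $(\xi,\eta)$ of norm at most $4\|z\|/\alpha_1$ with $\Lambda(\xi,\eta)=\langle s,z\rangle$. Then
$$\tau:=\big(D\widehat F(p,y)(\xi,\eta)-z,\ \eta\big)$$
is orthogonal to $\vartheta(x)$. Take $\xi'$ from Definition 3.3. Since $\widehat F=\widehat F(\Pi\,\cdot,\cdot)$, the chain rule gives $D(F+G)(x)\xi'=\delta z$, and $\|\xi'\|=O(\|z\|)$. Thus $\nu(D(F+G)(x))$ is bounded away from zero whenever $\|(F+G)(x)\|\le\delta\alpha_2$. ∎

## 4. Proof of the sequential transversality theorem

Assertion (ii) of Theorem 1.5 follows from assertion (i), from Lemma 1.6 applied to the components of $F$, and from (1). We prove (i). Constants in this section may depend on $m,L,\varepsilon$, but not on $F$.

**Step 1: blocks.** Let $C_0\ge1$ be an absolute bound for $\|\Pi_0x-x\|$ and for the first two derivatives of $\theta,\Pi_0,\Psi$. Choose $\kappa>0$ so that
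$$2C_0L\sqrt{m\kappa}\le\varepsilon/8,$$
and take $J$, $M$ and $a_j$ from Lemma 2.4. Write $X$ as an orthogonal sum
$$X=\bigoplus_{j\in J}X_j,\qquad X_j=\bigoplus_{i=1}^MX_{j,i},$$
where each block $X_{j,i}$ is a copy of $X$.

Let $I$ range over the nonempty subsets of $J$ with at most $M$ elements. The retraction $\Pi_I$ applies $\Pi_0$ in each block $(j,i)$ with $j\in I$ and $i\le|I|$, and leaves the other blocks unchanged. Fix $j(I)\in I$ and put $\vartheta_I(x):=\theta(x_{j(I),|I|})$. Then $\|\Pi_Ix-x\|\le C_0M$, and
$$\Pi_I\circ\Pi_{I'}=\Pi_I\ \text{ if }I'\subset I,\qquad\vartheta_I\circ\Pi_{I'}=\vartheta_I\ \text{ if }I'\subsetneq I.\tag{9}$$

The pair $(\Pi_I,\vartheta_I)$ is a $2C_0^2$-splitting pair. Indeed, in an unchanged block $b$, take $\xi'_b:=\xi_b$. In any other block, let $\xi'_b$ be the velocity at $t=0$ of
$$\Psi\big(\Pi_0(\Pi_0x_b+t\xi_b),\ s_b(t)\big).$$
Here $s_b(t)\equiv\theta(x_b)$, except in the block $(j(I),|I|)$, where $s_b$ is a curve in $S$ starting at $\theta(x_b)$ with velocity $\tau$. Proposition 2.3 gives the required identities.

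**Step 2: a cover of bounded multiplicity.** Replace $F$ by $F(\lambda\,\cdot)/\lambda$, where $\lambda>0$ is small. Then $\|DF\|\le L$ and $\operatorname{Lip}DF\le L\lambda$. It suffices to construct an $\alpha$-regular $\widetilde F\in\mathcal C(L')$ with
$$\sup\|D\widetilde F-DF\|\le\varepsilon/2,\qquad\sup\|\widetilde F-F\|=O(1),\tag{10}$$
where $O(1)$ does not depend on $\lambda$. Undoing the rescaling multiplies the second bound by $\lambda$.

Using the Hilbert–Schmidt norm, set
$$\beta_j(x):=\|DF(x)|_{X_j}\|_{HS}^2/(mL^2).$$
The mapping $\beta:X\to\Delta(J)$ is $2\lambda$-Lipschitz. Define
$$\omega_I(x):=\Big(\min_{j\in I}a_j(\beta(x))-\max_{j\notin I}a_j(\beta(x))\Big)_+.$$
These functions are $O(\lambda)$-Lipschitz. At each $x$, the sets $I$ with $\omega_I(x)>0$ form a chain under inclusion, and $\sum_I\omega_I(x)=1$. Hence $\max_I\omega_I(x)\ge1/M$. By Lemma 2.4,
$$\omega_I(x)>0\ \Longrightarrow\ \big\|DF(x)|_{\bigoplus_{j\in I}X_j}\big\|\le L\sqrt{m\kappa}.\tag{11}$$

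Put $c:=1/(8M)$ and $\widehat\omega_I:=\omega_I\circ\Pi_I$. For small $\lambda$, each $\omega_I$ is $c$-Lipschitz and $|\widehat\omega_I-\omega_I|\le c$. Define the open sets
$$W_I:=\{\widehat\omega_I>3c\},\qquad V_I:=\{\widehat\omega_I>6c\}.$$
The sets $V_I$ cover $X$, and $\Pi_I(W_I)\subset W_I$.

Composing cutoffs for $\omega_I$ with $\Pi_I$, we obtain $\Pi_I$-invariant functions $\chi_I,\chi_I':X\to[0,1]$ in $\mathcal C(O(\lambda))$ such that:

- $\chi_I=0$ on $\{\widehat\omega_I\le2c\}$, and $\chi_I=1$ on $W_I$;
- $\chi'_I=0$ on $\{\widehat\omega_I\le4c\}$, and $\chi'_I=1$ on $V_I$.

If $\chi_I$ or $\chi'_I$ is not identically zero on $B_1(x)$, then $\omega_I(x)>0$. Thus, on each unit ball, the sums below involve a single chain of at most $M$ sets.

**Step 3: removing the dependence on the spheres.** Set
$$\psi_I:=\chi_I\prod_{I'\supsetneq I}(1-\chi_{I'}),\qquad F_M:=\sum_I\psi_I\,F\circ\Pi_I.$$
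At each point, the nonzero $\chi_I$ are indexed by a chain and one of them equals $1$. Hence $\sum_I\psi_I=1$.

It follows that $\sup\|F_M-F\|\le C_0ML$ and $F_M\in\mathcal C(L_M)$ for a constant $L_M$. Where $\psi_I(x)\ne0$, estimate (11) gives
$$\begin{aligned}\|D(F\circ\Pi_I)(x)-DF(x)\|&\le C_0\|DF(\Pi_Ix)-DF(x)\|+\|DF(x)(D\Pi_I(x)-\mathrm{Id})\|\\&\le O(\lambda)+2C_0L\sqrt{m\kappa}.\end{aligned}$$
The remaining terms in $DF_M-DF$ are $(F\circ\Pi_I-F)\otimes\nabla\psi_I$, and they are $O(\lambda)$. So $\sup\|DF_M-DF\|\le\varepsilon/4$ for small $\lambda$.

On $W_I$, only terms indexed by supersets of $I$ contribute to $F_M$. By (9), all these terms are $\Pi_I$-invariant. Consequently, $F_M=F_M\circ\Pi_I$ on $W_I$.

**Step 4: induction.** For $\ell=M,M-1,\dots,0$, we construct $F_\ell\in\mathcal C(L_\ell)$ and $\alpha_\ell>0$ such that:

(a) $F_\ell$ is $\alpha_\ell$-regular on $V_I$ whenever $|I|>\ell$;

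(b) $F_\ell=F_\ell\circ\Pi_I$ on $W_I$ whenever $|I|\le\ell$.

Step 3 provides $F_M$, with $\alpha_M:=1$. Suppose $F_\ell$ is given and $\ell\ge1$. For each $I$ with $|I|=\ell$, apply Proposition 3.4 to $F_\ell\circ\Pi_I$ and $(\Pi_I,\vartheta_I)$, with a common tolerance. This gives mappings $G_I$, with bounds and regularity constants independent of $I$. Put
$$F_{\ell-1}:=F_\ell+\sum_{|I|=\ell}\chi'_IG_I.$$
On each unit ball, at most one term of the sum is nonzero. We can therefore choose the tolerance so that
$$\|F_{\ell-1}-F_\ell\|_1\le\min\{\alpha_\ell/2,\ \varepsilon/(4M)\}.$$

By (1), regularity persists on $V_I$ for $|I|>\ell$. If $|I|=\ell$, then (b) gives $F_{\ell-1}=F_\ell\circ\Pi_I+G_I$ on the open set $V_I$. The right-hand side is regular by Proposition 3.4. This proves (a) for $\ell-1$.

Now let $|I'|\le\ell-1$. On $W_{I'}$, the term $\chi'_IG_I$ vanishes unless $I\supsetneq I'$. In that case it depends only on $(\Pi_I,\vartheta_I)$, so it is $\Pi_{I'}$-invariant by (9). This proves (b) for $\ell-1$.

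The sets $V_I$ cover $X$, so $\widetilde F:=F_0$ is $\alpha_0$-regular on $X$. It satisfies (10), and the proof is complete. ∎

## 5. Generic transversality and sequential necessary conditions

In this section, we apply Theorem 1.5 to sets, minimizing sequences and stationary levels.

Let $\mathcal G_m$ consist of those $F=(f_1,\dots,f_m)\in\mathcal F_m$ for which every nonempty subsystem $(f_j)_{j\in I}$ is regular. By Theorem 1.5, $\mathcal G_m$ is a finite intersection of open dense sets, so it is open and dense. For each $F\in\mathcal G_m$, there is an $\alpha>0$ such that, for all $x\in X$,
$$\Big\|\sum_j\lambda_j\nabla f_j(x)\Big\|\ge\alpha\|\lambda\|\quad\text{whenever }\lambda_j=0\text{ for all }j\text{ with }|f_j(x)|>\alpha.\tag{12}$$
Thus the linear independence qualification condition holds uniformly on the whole space.

Declare each index $j$ to be an equality constraint $f_j=0$ or an inequality constraint $f_j\le0$.

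**Theorem 5.1** (Generic sequential transversality). *Let $F$ belong to the open dense subset $\mathcal G_m$ of $\mathcal F_m$. Let $\Omega_1,\dots,\Omega_n$ be nonempty sets defined by pairwise disjoint groups of the constraints. Then these sets are transversal at every sequence in $X$.*

*Proof.* Let $L$ be a Lipschitz constant of $F$. Choose $\varepsilon\in(0,\alpha/L)$ so that each $\nabla f_j$ varies by at most $\alpha/(2\sqrt m)$ on balls of radius $\varepsilon$. Let $x\in X$, $x_i\in\Omega_i\cap B_\varepsilon(x)$ and $x_i^*\in N^F_{\Omega_i}(x_i)$.

By (12), the gradients of the constraints active at $x_i$ are linearly independent. Hence $x_i^*=\sum\lambda_j\nabla f_j(x_i)$, the sum being over the active constraints of the $i$th group. All these constraints satisfy $|f_j(x)|\le\alpha$. Using (12) at $x$, we get
$$\Big\|\sum_ix_i^*\Big\|\ge\frac\alpha2\|\lambda\|\ge\frac{\alpha}{2L\sqrt m}\sum_i\|x_i^*\|.$$
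Apply Theorem 1.2. ∎

**Corollary 5.2** (Arbitrary closed sets). *Let $\Omega_1,\dots,\Omega_n\subset X$ $(n>1)$ be nonempty and closed, and let $\varepsilon>0$. There is an $(f_1,\dots,f_n)\in\mathcal G_n$ with Lipschitz derivative such that the sets $\Omega_i':=\{f_i\le0\}$ satisfy $\Omega_i\subset\Omega_i'\subset\Omega_i+\varepsilon\mathbb B$ and are transversal at every sequence.*

*Proof.* By Lemma 1.6, mappings with Lipschitz derivative are dense in $\mathcal F_n$, hence in $\mathcal G_n$. The same lemma approximates each $d_{\Omega_i}$ uniformly by elements of $\mathcal F_1$. So we can choose the system with $|f_i-(d_{\Omega_i}-\varepsilon/2)|\le\varepsilon/4$. Apply Theorem 5.1. ∎

The necessary conditions in [7, Corollary 5.3] contain a singular alternative. For generic constraints, the normal form holds with a single multiplier vector.

**Corollary 5.3** (Multiplier rule). *Let $F\in\mathcal G_m$ define a nonempty feasible set $\Omega$, and let $f_0\in\mathcal F_1$ be bounded below on $\Omega$. For every minimizing sequence $\{x^k\}\subset\Omega$, there is a $\lambda\in\mathbb R^m$, with $\lambda_j\ge0$ for the inequality constraints, such that, along a subsequence,*
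$$\nabla f_0(x^k)+\sum_{j=1}^m\lambda_j\nabla f_j(x^k)\to0,\qquad\lambda_jf_j(x^k)\to0\quad(j=1,\dots,m).$$

*Proof.* Ekeland's principle [12] gives $\varepsilon_k\to0$ and $u^k\in\Omega$ such that $u^k-x^k\to0$ and $u^k$ minimizes $f_0+\varepsilon_k\|\cdot-u^k\|$ on $\Omega$. The active gradients at $u^k$ are linearly independent. Hence there are multipliers $\lambda^k$ of the correct signs with $\lambda_j^kf_j(u^k)=0$ and
$$\Big\|\nabla f_0(u^k)+\sum_j\lambda^k_j\nabla f_j(u^k)\Big\|\le\varepsilon_k.$$
They are bounded by (12). Pass to a subsequence along which $\lambda^k$ converges and the active set is constant, and use uniform continuity. ∎

**Theorem 5.4** (Generic Sard theorem for sequences).

*(i) For all $F$ in a residual subset of $\mathcal F_m$, the closed set $K(F)$ is nowhere dense.*

*(ii) For all $f$ in a residual subset of $\mathcal F_1$, the set $K(f)$ has Lebesgue measure zero.*

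*Proof.* (i) Apply Theorem 1.5(ii) to $F-y$ for every $y\in\mathbb Q^m$.

(ii) We first prove the following claim. There is an absolute $\alpha\in(0,1)$ such that, whenever $\nabla f$ is $1$-Lipschitz, some $g\in\mathcal F_1$ with $\|g\|_1\le1$ satisfies
$$d\big(f(x)+g(x),\pi\mathbb Z\big)\le\alpha\ \Longrightarrow\ \|\nabla(f+g)(x)\|\ge\alpha.\tag{13}$$

Take a cutoff $\chi$ equal to $1$ on $\{\|\nabla f\|\le3\}$ and to $0$ on $\{\|\nabla f\|\ge4\}$. Then $\chi\sin f\in\mathcal C(C)$. For a small absolute $\varepsilon_1$, Theorem 1.5(i) gives a $G$ with Lipschitz gradient and $\|G\|_1\le\varepsilon_1$ such that $\chi\sin f+G$ is $\alpha_1$-regular, with $\alpha_1$ absolute. Put
$$g:=\chi\operatorname{Arg}(1+\mathrm iGe^{-\mathrm if}).$$
Then $g\in\mathcal F_1$ and $\|g\|_1\le C\varepsilon_1\le1$.

If $\|\nabla(f+g)(x)\|<1$, then $\|\nabla f(x)\|<2$, so $\chi=1$ near $x$. There,
$$\sin f+G=|e^{\mathrm if}+\mathrm iG|\,\sin(f+g),$$
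and the first factor and its gradient are bounded by $C$. Therefore
$$\alpha_1\le C\big(|\sin(f+g)(x)|+\|\nabla(f+g)(x)\|\big),$$
which proves (13).

Now let $f\in\mathcal C(L)$. Apply the claim to $f(\eta\,\cdot)/t$, where $t:=L\eta^2$, and put $\tilde f:=f+tg(\cdot/\eta)$. Then $\|\tilde f-f\|_1\to0$ as $\eta\downarrow0$. By (13), every $f_1$ sufficiently close to $\tilde f$ satisfies
$$K(f_1)\cap\big(\pi t\mathbb Z+[-\alpha t/2,\alpha t/2]\big)=\emptyset.\tag{14}$$
By Lemma 1.6, for each $k$ the functions satisfying (14) for some $t\in(0,1/k)$ contain an open dense subset of $\mathcal F_1$. For $f_1$ in the intersection of these subsets, $K(f_1)$ has no Lebesgue density point. ∎

Thus, for a generic objective in $\mathcal F_1$, the sequential necessary conditions for the unconstrained problem can hold only at a closed null set of levels.

## 6. Sharpness of the assumptions

This section shows that Theorem 1.5 extends neither to all Lipschitz $C^1$ functions nor to the $C^{1,1}$ topology. We take $X=\mathbb R\times\ell_2$ and $m=1$.

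**Example 6.1** (Uniform continuity of the derivative). Let
$$\phi(t):=\sin t+2\sin(t^2)/t,\qquad f(t,x):=\phi(t).$$
This function is smooth and Lipschitz. Let $g$ be any $C^1$ function with $\|g\|_1\le\frac12$. The Lipschitz function $\phi(t)+\inf_xg(t,x)$ has zeros $t_k\to+\infty$. There are $a_k<t_k<b_k$ with $b_k-a_k\to0$, $\phi'(a_k)<-2$ and $\phi'(b_k)>2$.

The infimum of $f+g$ on the slab $[a_k,b_k]\times\ell_2$ tends to $0$. Ekeland's principle gives almost minimizers on the slab with slope tending to $0$. They are interior points, because of the signs of $\phi'$ at $a_k$ and $b_k$. Hence $0\in K(f+g)$.

**Proposition 6.2** (Failure in the $C^{1,1}$ topology). *Let $\varepsilon_0:=1/100$. There are $L>0$ and a bounded $f\in\mathcal C(L)$ such that $[\frac12,1]\subset K(f+g)$ for every $g\in\mathcal C(\varepsilon_0)$ with $\sup|g|\le\varepsilon_0$.*

*Proof.* For $0<\delta\le\frac1{10}$, put
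$$q_0(z):=z^2/2,\qquad q_1(z):=\delta^2-(z-2\delta)^2/2,\qquad q_2(z):=(z-4\delta)^2/2.$$
Let $q$ equal $q_0$ on $(-\infty,\delta]$, $q_1$ on $[\delta,3\delta]$, and $q_2$ on $[3\delta,\infty)$. The function
$$h_\delta(t,x):=t^2/2+\sum_iq(x_i)$$
is nonnegative and has a $1$-Lipschitz gradient. We claim that, for every $g$ as above and every $\mu\in[\frac12,1]$, the function $h_\delta+g$ has a critical point with $|t|\le\varepsilon_0$ and value within $2\delta^2$ of $\mu$.

For a finitely supported $s\in\{0,1,2\}^{\mathbb N}$, let $k(s)$ be the number of its ones, and put
$$u_s:=t^2/2+\sum_iq_{s_i}(x_i)+g.$$
By the contraction principle, $u_s$ has a unique critical point $(t^s,x^s)$. Denote its value by $V(s)$. The Hessian of the quadratic part is orthogonal, so
$$|t^s|\le\varepsilon_0,\qquad|V(s)-\delta^2k(s)|\le2\varepsilon_0,\qquad|u_s-V(s)|\le3\|\nabla u_s\|^2\ \text{ on }X.$$

Put $w_i:=\partial_ig(t^s,x^s)$. The critical points of $q_a(z)+w_iz$ for $a=0,1,2$ are $-w_i$, $2\delta+w_i$ and $4\delta-w_i$. Their values $c_a$ satisfy
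$$c_1-c_0=(\delta+w_i)^2,\qquad c_1-c_2=(\delta-w_i)^2,\qquad c_2-c_0=4\delta w_i.$$
Let $s'$ differ from $s$ only at $i$. Move $x_i^s$ to the critical point corresponding to $s_i'$, and let $d$ be the distance moved. At the new point, $\|\nabla u_{s'}\|\le\varepsilon_0d$. Hence
$$\big|V(s')-V(s)-(c_{s'_i}-c_{s_i})\big|\le(\varepsilon_0/2+3\varepsilon_0^2)d^2\le\varepsilon_0d^2.\tag{15}$$
In the three cases listed, $d$ equals $2|\delta+w_i|$, $2|\delta-w_i|$ and $4\delta$, respectively.

Since $w_i\to0$, changing a sufficiently remote $0$ to $1$ increases $V$ by at most $1.1\delta^2$. So the numbers $V_k:=\inf\{V(s)\mid k(s)=k\}$ satisfy
$$V_{k+1}\le V_k+1.1\delta^2,\qquad V_0\le2\varepsilon_0,\qquad V_k\to+\infty.$$
Choose $k$ with $\mu-1.1\delta^2\le V_k\le\mu$, and then $s$ with $k(s)=k$ and $V(s)\le V_k+\delta^2$.

Suppose some $x_i^s$ lies outside the interval on which $q=q_{s_i}$. We use (15) in each case.

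- If $s_i=0$, then $w_i<-\delta$. Changing $s_i$ to $2$ decreases $V$ by more than $3\delta^2$.
- If $s_i=2$, then $w_i>\delta$. Changing $s_i$ to $0$ does the same.
- If $s_i=1$, then $|w_i|>\delta$. Changing $s_i$ to $0$ or $2$ decreases $V$ by more than $3\delta^2$, and we can then restore $k$ at a cost of at most $1.1\delta^2$.

Each case contradicts the choice of $s$. So $(t^s,x^s)$ is a critical point of $h_\delta+g$ with value $V(s)$, and the claim follows.

Finally, choose a smooth $\chi$ supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. Choose a smooth $\varphi$ with $\varphi(z)=z$ for $z\le2$ that is constant on $[3,\infty)$. Put
$$f(t,x):=\sum_{n\ge10}\chi(t-4n)\,\varphi\big(h_{1/n}(t-4n,x)\big).$$
Since $\|\nabla h_\delta\|^2\le2h_\delta$, this function is bounded and belongs to some $\mathcal C(L)$. Apply the claim to the translates $g(\cdot+4n,\cdot)$. Near the resulting points, $f$ coincides with a translate of $h_{1/n}$. We obtain critical points of $f+g$ whose values tend to $\mu$. ∎

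## 7. Conclusions

For finite systems of Lipschitz functions with uniformly continuous gradients on an infinite-dimensional Hilbert space, transversality at every sequence holds on an open dense set in the uniform $C^1$ topology. For such systems, minimizing sequences of objectives in the same class satisfy a multiplier rule in normal form along a subsequence. The stationary levels of a generic function in this class form a closed null set. The density statement fails in the $C^{1,1}$ topology, and also without uniform continuity of the derivative.

The following questions are not settled here:

- whether $K(F)$ has Lebesgue measure zero for generic $F\in\mathcal F_m$ when $m>1$;
- whether Theorem 1.5 extends to infinite-dimensional target spaces or to other uniformly smooth Banach spaces;
- whether Theorem 1.5(i) holds on $\mathbb R^d$ with constants independent of $d$.

## References

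[1] P. Assouad, Plongements lipschitziens dans $\mathbb R^n$, *Bull. Soc. Math. France* 111 (1983), 429–448.

[2] D. Azagra, M. Cepedello Boiso, Uniform approximation of continuous mappings by smooth mappings with no critical points on Hilbert manifolds, *Duke Math. J.* 124 (2004), 47–66.

[3] D. Azagra, T. Dobrowolski, M. García-Bravo, Smooth approximations without critical points of continuous mappings between Banach spaces, and diffeomorphic extractions of sets, arXiv:1811.07587.

[4] Y. Benyamini, Y. Sternfeld, Spheres in infinite-dimensional normed spaces are Lipschitz contractible, *Proc. Amer. Math. Soc.* 88 (1983), 439–445.

[5] C. Bessaga, Every infinite-dimensional Hilbert space is diffeomorphic with its unit sphere, *Bull. Acad. Polon. Sci.* 14 (1966), 27–31.

[6] F. H. Clarke, R. J. Stern, P. R. Wolenski, Proximal smoothness and the lower-$C^2$ property, *J. Convex Anal.* 2 (1995), 117–144.

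[7] N. D. Cuong, A. Y. Kruger, Sequential extremal principle and necessary conditions for minimizing sequences, arXiv:2502.19884.

[8] N. D. Cuong, A. Y. Kruger, N. H. Thao, Sequential extremal principle: refinements and applications, arXiv:2609.11232.

[9] S. K. Donaldson, Symplectic submanifolds and almost-complex geometry, *J. Differential Geom.* 44 (1996), 666–705.

[10] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis, Transversality and alternating projections for nonconvex sets, *Found. Comput. Math.* 15 (2015), 1637–1651.

[11] J. Eells, J. McAlpin, An approximate Morse–Sard theorem, *J. Math. Mech.* 17 (1968), 1055–1064.

[12] I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* 47 (1974), 324–353.

[13] M. García-Bravo, Extraction of critical points of smooth functions on Banach spaces, arXiv:1905.04087.

[14] A. D. Ioffe, A Sard theorem for tame set-valued mappings, *J. Math. Anal. Appl.* 335 (2007), 882–901.

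[15] I. Kupka, Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds, *Proc. Amer. Math. Soc.* 16 (1965), 954–957.

[16] K. Kurdyka, P. Orro, S. Simon, Semialgebraic Sard theorem for generalized critical values, *J. Differential Geom.* 56 (2000), 67–92.

[17] J.-M. Lasry, P.-L. Lions, A remark on regularization in Hilbert spaces, *Israel J. Math.* 55 (1986), 257–266.

[18] P.-K. Lin, Y. Sternfeld, Convex sets with the Lipschitz fixed point property are compact, *Proc. Amer. Math. Soc.* 93 (1985), 633–639.

[19] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I: Basic Theory*, Springer, 2006.

[20] R. A. Poliquin, R. T. Rockafellar, L. Thibault, Local differentiability of distance functions, *Trans. Amer. Math. Soc.* 352 (2000), 5231–5249.

[21] P. J. Rabier, Ehresmann fibrations and Palais–Smale conditions for morphisms of Finsler manifolds, *Ann. of Math.* 146 (1997), 647–691.

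[22] I. J. Schoenberg, Metric spaces and positive definite functions, *Trans. Amer. Math. Soc.* 44 (1938), 522–536.

[23] S. Smale, An infinite dimensional version of Sard's theorem, *Amer. J. Math.* 87 (1965), 861–866.

[24] C.-L. Terng, G. Thorbergsson, Submanifold geometry in symmetric spaces, *J. Differential Geom.* 42 (1995), 665–718.

[25] R. Thom, Quelques propriétés globales des variétés différentiables, *Comment. Math. Helv.* 28 (1954), 17–86.

[26] Z. Wang, Whitney-type real-analytic approximation on Banach spaces I: the $C^0$ and $C^1$ cases, arXiv:2611.12181.
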